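# The Exact Feedback Capacity of the Covert Channel in Billing with Rebates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Billing with rebates lets a customer add noise to her bills and keep the difference in a hidden account. One of its aims is to stop a meter or a hosted program from signalling to the provider through the amounts charged. We determine exactly how much of this signalling can be stopped. We assume that amounts are integers, that there are hard limits on the balance and on the money lost by overflow in each period, and that the insider controls the whole cost of each period and learns the earlier payments.

For every tariff schedule and horizon we compute an integer $N$ with two properties. A deterministic policy produces at most $N$ payment sequences, and an explicit code delivers any of $N$ messages without error against every policy, however randomised. The least zero-error, Shannon and maximal leakage therefore all equal $\log N$. For maximal leakage this remains true if the insider never learns the payments. With no overflow, a cap $B$ and costs up to $c\ll B$, the leakage is about $2c/B$ bits per period, twice that of a customer who knows her future costs. We also obtain the zero-error feedback capacity of the binary trapdoor channel, with known initial contents, for every box size and feedback delay.

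## 1 Introduction

A service that is paid according to use can communicate by using more or less. Lampson listed the bill among the ways in which a confined program can reach its owner [1]. Cryptographic metering can hide every individual reading, but the amount paid still has to reach the provider.

Danezis, Kohlweiss and Rial [2] set out to suppress both accidental and deliberate leakage through this amount. Their customer adds noise to her bill. A rebate protocol records the excess in a hidden balance, which she can spend later and which never becomes negative. They analyse the noise with differential privacy, which protects a bounded stretch of readings. An insider who shapes every reading is not limited in that way, so the question remains of how much he can send, and of which noise restricts him best.

This work answers both questions for accounts with hard limits and an insider who learns past payments. First, we prove a min-max theorem: the largest number of messages that the insider can always deliver equals the smallest number of payment sequences to which the customer can restrict herself. It holds with no error term, at every horizon, for every account whose state is one-dimensional and moves monotonically. In particular, randomising the bill gives no advantage over a suitable deterministic rule. Second, we evaluate this number for rebate accounts, and measure the effect of foresight and of delayed feedback.

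We illustrate the results on the leased cloud of [2], which has 10000 CPUs. A month of 730 hours costs between $0$ and $c=7.3\cdot10^6$ CPU hours. A program planted in the cloud can therefore put almost 23 bits into each exact monthly bill.

**Discussion of the state-of-the-art.** The balance needed for differential privacy is governed by the error of continual counting, for which tight bounds were recently found [3, 4]. These bounds concern the protection of single events.

A bounded balance also behaves like a rechargeable battery. With unit costs it is the box of a permuting, or trapdoor, channel. Write $\lambda=(B+1)/c$. Ahlswede and Kaspi [5] showed that the zero-error capacity of the binary permuting channel without feedback is $1/\lambda$. Arrieta, Esnaola and Effros [6, 7] showed that, for integer $\lambda$, the least worst-case mutual information rate is $1/\lambda$. Their policy needs to know future consumption. Li, Khisti and Mahajan [8] found optimal causal policies for independent demand with a known distribution. Giles and Hajek [9] studied related games between a sender and a jammer on timing channels.

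Two earlier results are closest to ours. For unit costs, Ahlswede, Ye and Zhang [10] found the slowest growth in the number of outputs of a *deterministic* machine, including machines that see ahead. The constants $\psi_\lambda$ below, and the deterministic upper bounds for unit costs, are due to them. Such a count does not bound the leakage of a randomised policy, whose many outputs might carry little information. Permuter, Cuff, Van Roy and Weissman [11] gave an error-free feedback code for the trapdoor channel with $B=c=1$, whose rate is the logarithm of the golden ratio. We show that the agreement between these two results at $B=c=1$ is an instance of a general identity. To our knowledge this identity is new, as is the matching code for larger accounts.

Our code maintains a list of candidate messages, as in Shannon's zero-error feedback scheme [12] and in searching games with lies [13]. The step that spreads the candidates uses the greedy shaper formula of network calculus [14].

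To see the threat, let $\lambda$ be an integer and suppose that no money is forfeited. The insider keeps the cloud idle for $\lambda$ months to send a 0, and fully loaded to send a 1. The two totals differ by $B+1$, so no sequence of payments keeps the balance in range for both. The provider learns the bit, computes the balance, and is ready for the next one. Our attack nearly doubles this rate for large $\lambda$, and we show that no attack does better against the best policy.

**Outline.** Section 2 defines the model and states the results. Section 3 gives two building blocks, and Section 4 describes the optimal policy and attack. Section 5 contains the proofs. Appendix A treats accounts with no order structure.

## 2 Covert Capacity for Billing

Logarithms are to base 2. Intervals are intervals of integers, and $[a,b]$ is empty when $a>b$. There are $T$ billing periods.

### 2.1 Leakage definitions

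**Definition 1.** *A* rebate account *has a public initial balance $b_0$ and, for each period $t$, a largest cost $c_t$, a cap $B_t$ and an overflow limit $\rho_t$, all non-negative integers. In period $t$ the insider chooses a cost $x_t\in[0,c_t]$. The customer sees it and chooses an integer payment $y_t$ such that*
$$0\le b_{t-1}+y_t-x_t\le B_t+\rho_t .$$
*The new balance is $b_t=\min(B_t,\ b_{t-1}+y_t-x_t)$. Any excess over the cap is forfeited.*

When $B_t=0$ the customer overpays and gets nothing back. When $\rho_t=0$ all overpayment stays available for rebates. These are the two regimes of [2], with hard limits. A negative payment is a withdrawal. The main theorem needs only the following features of the model.

**Definition 2.** *An* ordered account *has finite intervals of states $S_0=\{s_0\},S_1,\dots,S_T$. Each period $t$ has:*

- *a finite interval $Z_t$ of positions, and non-decreasing maps $\alpha_t\le\beta_t$ from $S_{t-1}$ to $Z_t$;*
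- *a finite set of payments $y$, each with an interval $W_{t,y}\subseteq Z_t$, called its window, and a non-decreasing map $g_{t,y}:W_{t,y}\to S_t$.*

*The windows of period $t$ cover $Z_t$. From state $s$ the insider moves to any $z\in[\alpha_t(s),\beta_t(s)]$. The customer chooses a payment $y$ with $z\in W_{t,y}$, and the state becomes $g_{t,y}(z)$.*

A rebate account is ordered. Its state is the balance, its position is $z=b_{t-1}-x_t$, and
$$\alpha_t(s)=s-c_t,\quad \beta_t(s)=s,\quad W_{t,y}=Z_t\cap[-y,\,B_t+\rho_t-y],\quad g_{t,y}(z)=\min(B_t,z+y).$$
Interest on the balance, with rounding, changes only $\alpha_t$ and $\beta_t$. A cap that grows in proportion to the total cost also fits: take the total cost as the state and the total paid as the payment.

**Definition 3.** *A* policy *chooses each payment, possibly at random, from the moves and payments so far. A* transcript *is the sequence of all $T$ payments. An* attack *chooses each move of the insider as a function of the earlier payments. A transcript is* consistent *with an attack if all its payments are allowed when the insider follows that attack. A* code *is a family of attacks, one per message, such that no transcript is consistent with two of them.*

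The provider sees only the transcript. A code can be decoded without error whatever the policy, and without knowing the policy.

Feedback can reach the insider in several ways. A hosted program may see the payments directly, or the provider may signal them to a meter through later tariffs. The provider may even act alone, if a secret recurs in the readings and he can publish any tariff with values in $[0,c_t]$.

**Definition 4.** *Fix a policy, and let $P(y\mid\sigma)$ be the probability of transcript $y$ under attack $\sigma$.*

- *The zero-error leakage $L_0$ is the logarithm of the largest number of attacks whose distributions $P(\cdot\mid\sigma)$ have disjoint supports.*
- *The Shannon leakage $L_1$ is the largest mutual information $I(\sigma;y)$ over random choices of $\sigma$.*
- *The maximal leakage is $L_\infty=\log\sum_y\max_\sigma P(y\mid\sigma)$.*
- *$L_\#$ is the logarithm of the number of transcripts that can occur.*

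Maximal leakage measures how much a transcript can multiply the chance of guessing a secret [15].

**Lemma 1.** *Every policy satisfies $L_0\le L_1\le L_\infty\le L_\#$. In a rebate account, $L_\infty$ is unchanged if we allow only attacks that ignore the payments.*

*Proof.* The first inequality follows by choosing uniformly among attacks with disjoint supports. For the second, put $q(y)=2^{-L_\infty}\max_\sigma P(y\mid\sigma)$. This is a distribution, so $I(\sigma;y)\le \mathbb E\log(P(y\mid\sigma)/q(y))\le L_\infty$. The third holds because probabilities are at most 1.

Along a fixed consistent transcript $y$, an attack produces a fixed cost sequence $x$. Then $P(y\mid\sigma)=\prod_t\Pr[y_t\mid x_{\le t},y_{<t}]$. This is also the probability of $y$ under the attack that plays $x$ regardless of the payments. □

### 2.2 The least leakage

**Theorem 1.** *For every ordered account there is an integer $N$ such that:*

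1. *some deterministic policy produces at most $N$ transcripts;*
2. *there is a code with $N$ messages.*

*Hence each of $L_0,L_1,L_\infty,L_\#$ has minimum exactly $\log N$ over all policies. The number $N$, the policy, the encoder and the decoder can be computed in time polynomial in $T$ and the numbers of states, positions and payments.*

For an integer $\lambda\ge1$, let $\psi_\lambda>1$ be the solution of
$$\psi^{-\lfloor(\lambda+1)/2\rfloor}+\psi^{-\lceil(\lambda+1)/2\rceil}=1 .$$
For odd $\lambda$ we have $\log\psi_\lambda=2/(\lambda+1)$, and $\psi_2$ is the golden ratio.

**Theorem 2.** *Consider a rebate account with constant cap $B$ and constant overflow limit $\rho\le B$.*

1. *Suppose $\rho\le c_t\le c\le B+1$ for all $t$, and put $R=\sum_t(c_t-\rho)$. Then*
$$\frac{2(R-B)}{B+1+c}\ \le\ \log N\ \le\ \frac{2R}{B+1+\rho}.$$
2. *Suppose $c_t=c>\rho$ for all $t$, and $\lambda=(B+\rho+1)/(c-\rho)$ is an integer. Then*
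$$\psi_\lambda^{\,T+1-\lambda}\le N\le\psi_\lambda^{\,T+\lambda}.$$

So when single bills are small compared with the cap, about two bits escape each time the unforfeited range of the costs adds up to one cap.

An attack has *delay $h$* if $x_t$ depends only on $y_1,\dots,y_{t-h-1}$. A policy has *foresight $h$* if $y_t$ may also depend on $x_{t+1},\dots,x_{t+h}$. Such a policy can be run against any attack with delay $h$.

**Theorem 3.** *Consider a rebate account with constant $B$ and $c$, with $\rho=0$, and with $\lambda=(B+1)/c$ an integer. Let $h\ge0$ and $\psi=\psi_{\lambda+\min(h,\lambda-1)}$.*

1. *Some deterministic policy with foresight $h$ pays only $0$ or $c$ and produces at most $\psi^{T+\lambda}$ transcripts.*
2. *There is a code with delay $h$ and at least $\psi^{T-2\lambda}$ messages.*

Thus $\log\psi$ is the least leakage rate with foresight $h$, and it is also the largest rate of a code with delay $h$.

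For $c=1$ and payments in $\{0,1\}$, the quantity $B-b_t$ counts the balls labelled 1 in a trapdoor box that retains $B$ balls. The zero-error capacity of that channel, with known initial contents and feedback delay $h$, is therefore $\log\psi_{B+1+\min(h,B)}$. The case $B=1$, $h=0$ gives the rate of [11], and the case $h\ge B$ gives that of [5].

**The cost of confinement.** Table 1 applies Theorem 3 to the leased cloud. Even a cap equal to a year of full use lets almost two bits a year through.

| Cap, in months of full use ($\lambda$) | With full foresight [7] | Without foresight |
|---|---|---|
| 1 | 1.000 | 1.000 |
| 2 | 0.500 | 0.694 |
| 3 | 0.333 | 0.500 |
| 6 | 0.167 | 0.288 |
| 12 | 0.083 | 0.154 |

**Table 1.** Least long-run leakage in bits per monthly bill, with no forfeits.

**Further consequences.** Suppose a policy breaks the limits of the account with probability at most $\delta$ under each attack. The code still delivers its message with probability at least $1-\delta$.

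If several ordered accounts are run side by side, their values of $N$ multiply, even when one policy coordinates them all. This follows by taking the product of the policies and the product of the codes.

**Adding differential privacy.** Let $c$ be constant and $\rho=0$. Take any differentially private policy with cap $B'$, and modify it to follow its own running total as closely as payments in $[0,c]$ allow. Each new total lies between the original total and the total reached by paying the true cost in that period. Both are within the limits, so the new total is too.

Now feed the modified payments, as costs, to the optimal policy with cap $B$. The result has cap $B+B'$ and at most $N$ transcripts. It inherits the privacy guarantee, since both steps are post-processing. By Theorem 2, its leakage rate is asymptotically optimal when $B$ is large compared with $B'+c$.

**Limitations.** The code assumes that the insider controls the whole cost. If there is honest load that he cannot cancel, the upper bound remains valid but the code may fail. We treat hard limits, not budgets on expected cost, and money is forfeited only by overflow. The running times are polynomial in $B$ and $c$, not in their logarithms.

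We do not determine the least Shannon leakage against an insider who never learns the payments. In the setting of Theorem 3, its rate for a customer without foresight lies between $1/\lambda$ and $\log\psi_\lambda$. For $B=c=1$ it is below the upper end, since the trapdoor channel has capacity at most $\log(3/2)$ without feedback [16].

## 3 Combinatorial Building Blocks

**Value tables.** We define integers $n_t(I)$ for non-empty intervals $I\subseteq S_t$, and $f_t(J)$ for intervals $J\subseteq Z_t$. The definition runs backwards from $n_T(I)=1$.

A *plan* for $J$ is a partition of $J$ into non-empty intervals $[u_i,v_i]$, together with payments $y_i$ such that $[u_i,v_i]\subseteq W_{t,y_i}$. Plans exist because the windows cover $Z_t$. Put $f_t(\emptyset)=0$ and
$$f_t(J)=\min_{\text{plans for }J}\ \sum_i n_t\big([g_{t,y_i}(u_i),\,g_{t,y_i}(v_i)]\big),\tag{1}$$
$$n_{t-1}([s,s'])=f_t\big([\alpha_t(s),\beta_t(s')]\big).\tag{2}$$
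Finally, put $N=n_0(\{s_0\})$.

**Lemma 2.** *The functions $n_t$ and $f_t$ are monotone under inclusion. If $J$ and $J'$ are adjacent intervals, then $f_t(J\cup J')\le f_t(J)+f_t(J')$.*

*Proof.* We argue backwards in $t$. If $n_t$ is monotone, restricting a plan to a subinterval cannot increase its cost, so $f_t$ is monotone. By (2), so is $n_{t-1}$. The inequality follows by joining optimal plans for $J$ and $J'$. □

**Spreading.** The next lemma lets the insider prepare for every possible payment at once. It places items within prescribed ranges so that no interval is overloaded.

**Lemma 3.** *Let $f$ be a non-negative integer function on the subintervals of a finite interval $Z$, with $f(\emptyset)=0$ and the two properties of $f_t$ in Lemma 2. Let $l_1\le\dots\le l_M$ and $r_1\le\dots\le r_M$ lie in $Z$, with $l_j\le r_j$. Suppose that*
$$j-i+1\le f([l_i,r_j])\qquad\text{for all } i\le j .$$
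*Put $A(z)=\#\{j:l_j\le z\}$. For $\min Z-1\le z\le\max Z$ put*
$$F(z)=\min_{\min Z\le u\le z+1}\big(A(u-1)+f([u,z])\big).$$
*Then the points $z_j=\min\{z:F(z)\ge j\}$ exist, are non-decreasing, lie in $[l_j,r_j]$, and satisfy*
$$j-i+1\le f([z_i,z_j])\qquad\text{for all } i\le j .$$

*Proof.* We first show that $F(r_j)\ge j$. Fix $u$ in the minimum defining $F(r_j)$, and let $i=A(u-1)+1$. If $i>j$, the term for $u$ is at least $j$. Otherwise $l_i\ge u$, and the term is at least
$$(i-1)+f([l_i,r_j])\ge j .$$
So $z_j$ exists and $z_j\le r_j$.

Taking $u=z+1$ gives $F(z)\le A(z)$. Hence $A(z_j)\ge j$, which means that $z_j\ge l_j$. The $z_j$ are non-decreasing by their definition.

For $z'<z$, take the $u$ that attains $F(z')$ and use it in $F(z)$. Subadditivity gives $F(z)\le F(z')+f([z'+1,z])$. Since $F(z_j)\ge j$ and $F(z_i-1)\le i-1$, we get
$$j-i+1\le F(z_j)-F(z_i-1)\le f([z_i,z_j]).\qquad\square$$

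## 4 Optimal Policy and Optimal Attack

### 4.1 The payment policy

The customer keeps an interval that contains her state. Her payment depends only on the piece of an optimal plan in which her position falls.

---
**Listing 1** Policy

Initially $I=\{s_0\}$. In period $t$, with $I=[s,s']$:

- take an optimal plan for $[\alpha_t(s),\beta_t(s')]$, breaking ties in a fixed way;
- find the piece $[u_i,v_i]$ that contains the actual position, and pay $y_i$;
- set $I=[g_{t,y_i}(u_i),\,g_{t,y_i}(v_i)]$.
---

### 4.2 The covert code

The provider cannot see the account. For each possible message, however, he can compute the state that the account would have if that message were being sent. He and the insider keep the same list of *live* messages, each with this hypothetical state.

---
**Listing 2** Code

Initially the messages $1,\dots,N$ are live, all with state $s_0$. In period $t$:

- number the live messages consecutively in increasing order, and write $s_j$ for the state of the $j$th;
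- apply Lemma 3 with $f=f_t$, $l_j=\alpha_t(s_j)$ and $r_j=\beta_t(s_j)$;
- the insider moves to the position $z_j$ assigned to his message;
- on payment $y$, discard each message with $z_j\notin W_{t,y}$, and give each remaining message the state $g_{t,y}(z_j)$.

After period $T$ the provider outputs the live message.

---

In a rebate account, the insider moves to $z_j$ by incurring the cost $s_j-z_j$.

## 5 Proofs of the Theorems

### 5.1 Proof of Theorem 1

*Claim (Security of the policy).* Listing 1 makes only allowed payments and produces at most $N$ transcripts.

*Proof.* Suppose the state lies in $I=[s,s']$. Since $\alpha_t$ and $\beta_t$ are non-decreasing, the position lies in $[\alpha_t(s),\beta_t(s')]$. It therefore belongs to a piece of the plan, and the payment for that piece is allowed. Since $g_{t,y_i}$ is non-decreasing, the new state lies in the new $I$.

By (1), (2) and backward induction, at most $n_t(I)$ sequences of pieces can follow when the policy holds $I$ after period $t$. The sequence of pieces determines the transcript. □

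*Claim (Correctness of the code).* Listing 2 is well defined, and no transcript is consistent with two messages.

*Proof.* We show by induction that after period $t$ the live messages are consecutive, their states are non-decreasing, and
$$j-i+1\le n_t([s_i,s_j])\qquad\text{for all live } i\le j.\tag{3}$$
At $t=0$ this holds by the definition of $N$.

Assume it after period $t-1$. By (2), inequality (3) is exactly the hypothesis of Lemma 3. The lemma gives legal, non-decreasing positions with $j-i+1\le f_t([z_i,z_j])$.

Let $y$ be any payment. Its window is an interval, so the surviving messages are consecutive. Their new states are non-decreasing because $g_{t,y}$ is. For survivors $i\le j$, the single piece $[z_i,z_j]$ with payment $y$ is a plan. Hence
$$j-i+1\le f_t([z_i,z_j])\le n_t\big([g_{t,y}(z_i),g_{t,y}(z_j)]\big),$$
which is (3) after period $t$.

A message stays live exactly as long as the payments are consistent with its attack. Since $n_T=1$, inequality (3) leaves at most one message live at the end. □

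The second claim gives $L_0\ge\log N$ for every policy. The first gives $L_\#\le\log N$ for Listing 1. By Lemma 1, all four minima equal $\log N$.

It remains to bound the running time. The minimum in (1) is computed by dynamic programming on the last piece. All table entries are at most $\prod_t|Z_t|$, so they have polynomially many bits. In Listing 2 the messages that share a state form an interval, as do those that share a position. It suffices to store the ends of these intervals, which are obtained from $A$ and $F$. □

### 5.2 Proof of Theorem 2

*Claim (Reduction to lengths).* In a rebate account, $n_t(I)$ depends only on the number $w$ of points of $I$. Writing it as $n_t(w)$, we have $N=n_0(1)$ and
$$n_{t-1}(w)=\min\Big\{\sum_i n_t\big(\max(1,w_i-\rho_t)\big)\ :\ \sum_i w_i=w+c_t,\ \ 1\le w_i\le B_t+\rho_t+1\Big\}.$$

*Proof.* We use backward induction. An interval of $w$ states gives $w+c_t$ positions. A piece of $w_i$ positions fits in a window exactly when $w_i\le B_t+\rho_t+1$. Overflow merges at most $\rho_t+1$ points into one, so the image of the piece has at least $\max(1,w_i-\rho_t)$ points. The payment that moves the top of the piece to $B_t+\rho_t$ attains this number. By Lemma 2 that payment is optimal. □

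Now let $B$ and $\rho$ be constant. Put $D=B+\rho+1$ and $e_t=c_t-\rho$, and define $m_t(v)=n_t(\max(1,v-\rho))$ for $1\le v\le D$. Then $m_T=1$ and $N=m_0(\rho+1)$. For $\rho+1\le v\le D$ the claim gives
$$m_{t-1}(v)=\min\Big\{\sum_i m_t(v_i)\ :\ \sum_i v_i=v+e_t,\ \ 1\le v_i\le D\Big\}.\tag{4}$$

For $v\le\rho$ we have $m_t(v)=m_t(\rho+1)$. The lower bounds below are non-decreasing in $v$, so it suffices to check their induction steps for $v\ge\rho+1$.

*Part 1, lower bound.* Put $R_t=\sum_{u>t}e_u$ and $\kappa=2/(B+1+c)$. We show that
$$m_t(v)\ge2^{\kappa(v+R_t-D)}.$$
This holds at $t=T$. In (4) the total $W=v+e_t$ is at most $B+1+c$, so $\kappa W\le2$. For a partition into $k$ parts, convexity gives
$$\sum_i2^{\kappa v_i}\ \ge\ k\,2^{\kappa W/k}\ \ge\ 2^{\kappa W}.$$
The last step uses $2(1-1/k)\le\log k$, which holds for every integer $k\ge1$. This proves the induction step. Taking $t=0$ and $v=\rho+1$ gives $\log N\ge\kappa(R-B)$.

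*Part 1, upper bound.* Put $\kappa'=2/D$. We show that
$$m_t(v)\le2^{\kappa'(v-\rho-1+R_t)}\qquad\text{for }\rho+1\le v\le D .$$
This holds at $t=T$. If $W=v+e_t\le D$, use a single part in (4). Otherwise $D+1\le W\le2D$, and we use the parts $\lfloor W/2\rfloor$ and $\lceil W/2\rceil$. Both lie in $[\rho+1,D]$, since $D+1\ge2\rho+2$. As $W-1\ge D$,
$$2^{\kappa'\lfloor W/2\rfloor}+2^{\kappa'\lceil W/2\rceil}\le2\cdot2^{\kappa'(W+1)/2}\le2^{\kappa'W}.$$
The induction step follows, and $\log N\le\kappa'R$.

*Part 2, lower bound.* Write $e=c-\rho$ and $\psi=\psi_\lambda$, so that $D=\lambda e$. For positive integers with $i+j\le\lambda+1$, convexity and the definition of $\psi$ give
$$\psi^{-i}+\psi^{-j}\ge\psi^{-i}+\psi^{-(\lambda+1-i)}\ge1 .$$
Equivalently,
$$\psi^{i+j}\le\psi^i+\psi^j.\tag{5}$$

We show that $m_t(v)\ge\psi^{\lceil v/e\rceil+T-t-\lambda}$. This holds at $t=T$. In (4), put $k=\lceil v/e\rceil\le\lambda$ and $k_i=\lceil v_i/e\rceil$. Then $\sum_ik_i\ge k+1$. Decrease or drop some $k_i$ until their sum is $k+1$, and apply (5) repeatedly. This gives $\sum_i\psi^{k_i}\ge\psi^{k+1}$, which is the induction step. Hence $N\ge\psi^{T+1-\lambda}$.

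*Part 2, upper bound.* Put $p=\lfloor(\lambda+1)/2\rfloor$ and $q=\lceil(\lambda+1)/2\rceil\le\lambda$. We have $pe\ge D/2>\rho$, so (4) applies to $v=ke$ whenever $p\le k\le\lambda$. For these $k$ we show that $m_t(ke)\le\psi^{k+T-t}$.

This holds at $t=T$. If $k<\lambda$, use the single part $(k+1)e$. If $k=\lambda$, use the parts $pe$ and $qe$, together with $\psi^p+\psi^q=\psi^{\lambda+1}$. Hence $N\le m_0(pe)\le\psi^{T+\lambda}$. □

### 5.3 Proof of Theorem 3

*The policy.* A customer can ignore extra foresight, so we may assume $h\le\lambda-1$. Put
$$p=\lfloor(\lambda+h+1)/2\rfloor,\qquad q=\lceil(\lambda+h+1)/2\rceil .$$
Then $h+1\le p\le q\le\lambda$.

The customer works in blocks. At the start of a block, let $b$ be her balance and $\xi$ the sum of the first $h+1$ costs of the block. Costs after period $T$ count as zero.

- If $b-\xi\ge(p-h-1)c$, she pays $0$ for $p$ periods. Her balance does not increase, and it ends at no less than $b-\xi-(p-h-1)c\ge0$.
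- Otherwise she pays $c$ for $q$ periods. Her balance does not decrease, and it ends at no more than $b-\xi+qc\le(p+q-h-1)c-1=B$.

Let $K(m)$ count the block sequences that cover $m$ periods. Then $K(m)=1$ for $m\le0$, and $K(m)=K(m-p)+K(m-q)$ for $m>0$. Since $\psi^{-p}+\psi^{-q}=1$, induction gives $K(m)\le\psi^{m+q}$ for all $m>-q$. In particular $K(T)\le\psi^{T+\lambda}$.

*The code.* If $h\ge\lambda-1$, then $\psi=2^{1/\lambda}$. The block attack described in Section 1 needs no feedback and carries $2^{\lfloor T/\lambda\rfloor}\ge\psi^{T-\lambda}$ messages.

Otherwise, consider an imaginary account with cap $B+hc$, initial balance $b_0+hc$ and no overflow. Its costs are the real costs. Its payments are $y'_t=0$ for $t\le h$ and $y'_t=y_{t-h}$ afterwards. With $t'=\max(t-h,0)$, its balance after period $t$ is
$$b_{t'}+hc-\sum_{t'<u\le t}x_u\ \in\ [0,B+hc].$$
Allowed payments in the real account thus give allowed payments in the imaginary one.

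The insider runs Listing 2 for the imaginary account. This is a code with delay $h$ for the real account. By Theorem 2, applied with $\lambda+h$ in place of $\lambda$, it has at least $\psi^{T+1-\lambda-h}\ge\psi^{T-2\lambda}$ messages. □

## 6 Conclusions

Against an insider who controls the costs and learns the payments, the least leakage of a rebate account is determined by its limits and given by a short recursion. A deterministic policy attains it, and one code enforces it against all policies. Differential privacy can be added to protect individual readings, but it does not lower this bound.

Two problems remain open. One is the least Shannon leakage without feedback, where randomisation can help. The other is the exact trade-off when the customer limits her expected balance or expected forfeits instead of their largest values.

## A Generalized Accounts

Part of Theorem 1 holds with no order structure. A *contract* lets the insider and the customer move alternately for $T$ periods. Each move comes from a non-empty finite set that may depend on the whole history. This covers payment deadlines, shared caps and discretionary forfeits.

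Let $Y(\sigma)$ be the set of transcripts consistent with an attack $\sigma$. Define $V$ by
$$1/V=\max_Q\min_\sigma Q(Y(\sigma)),$$
where $Q$ ranges over distributions on transcripts. The next result is a multi-period form of the fractional covering formulas in [12, 17].

**Theorem 4.** *For every contract, the minima of $L_1$ and $L_\infty$ over all policies both equal $\log V$.*

*Proof.* Fix an optimal $Q$. On a complete history, let $u$ be the $Q$-probability of its transcript. On a shorter history $H$, put $u(H)=\min_x\sum_yu(H,x,y)$, with $x$ and $y$ ranging over allowed moves. The empty history has value $\min_\sigma Q(Y(\sigma))=1/V$.

After history $H$ and move $x$, let the customer pay $y$ with probability
$$\frac{u(H,x,y)}{\sum_{y'}u(H,x,y')}\ \le\ \frac{u(H,x,y)}{u(H)} .$$
Only histories with $u>0$ are reached. The product of these bounds telescopes to $P(y\mid\sigma)\le V\,Q(y)$ for every transcript $y$. Hence $L_1\le L_\infty\le\log V$ for this policy.

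Conversely, the minimax theorem gives a distribution on attacks under which each transcript is consistent with probability at most $1/V$. Under any policy, the posterior of $\sigma$ given the transcript is supported on a set of prior probability at most $1/V$. Its divergence from the prior is therefore at least $\log V$, and so $L_1\ge\log V$. □

For ordered accounts, Theorem 1 shows that $V$ is the integer $N$. This can fail without an order. Take one period with three moves and three payments, where each payment is allowed for a different pair of moves. Then $V=3/2$, every deterministic policy needs two transcripts, and no code has more than one message.
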